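# Coded Data Rebalancing for Cyclic Storage on Several Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic database arranges $K$ nodes on a ring and stores each segment on $r$ consecutive nodes. It needs few segments, but restoring it after a node removal has communication load proportional to $m=\min(r,K-r)$. We ask what is gained by dividing the file equally among $v$ rings, each with its own order of the nodes. This uses no extra storage. We prove that the load is at least $m/(2v)$ for every choice of rings and every code. For large $m$ and all $v\le m\exp(-4\sqrt{\ln m\ln\ln m})$, we construct rings and an XOR scheme within a factor $1+2/\ln m$ of this bound, whichever node is removed. The rings are obtained by sorting a lattice in $v$ directions.

The choice of orders matters. For fixed $\varepsilon>0$ and $2vr\le K^{1-\varepsilon}$, independent random rings have load at least $\varepsilon r/4$ with high probability. Finally, when $m=\Theta(K)$ and each ring keeps its data and its order, one-shot XOR schemes cannot reach bounded load with $O(K)$ rings.

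## I. Introduction

When a node leaves a replicated storage system, the survivors must recreate the lost copies and even out their storage. Krishnan, Lalitha and Natarajan [2] showed that coded broadcasts make this *rebalancing* much cheaper. With $K$ nodes and replication factor $r$, they reduce the load from $r$ to the optimal value $r/(r-1)$, in units of $1/K$ of the file. Their placement stores data on every $r$-subset of the nodes, so it needs very many segments. Random placements were studied in [3].

Vaishya, Chandramouli, Kale and Krishnan [1] considered *cyclic* databases, which have only $K$ segments. Their load is $\Theta(K)$ when $r$ and $K-r$ are both proportional to $K$. They ask whether other placements of small file size can do better in this regime.

The placements of [1] and [2] are the two ends of one family. Divide the file into $v$ equal parts, and store each part as a cyclic database with its own cyclic order of the nodes. One order gives the database of [1]. All $(K-1)!$ orders put the same amount of data on every $r$-subset, as in [2]. Storage systems already give a node several ring positions, through virtual nodes or multiple hash rings, in order to spread load [4], [5]. This suggests a question that we have not found in the literature: *how quickly does the rebalancing load fall as rings are added?*

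We show that the optimal load is asymptotically $m/(2v)$, where $m=\min(r,K-r)$, for $v$ up to $m^{1-o(1)}$. For $r\le K/2$ and $v$ in this range, every further ring therefore adds about two to the coding gain. At the top of the range the load is $K^{o(1)}$ and the file has fewer than $K^3$ bits, which also answers the question of [1].

Section II gives the model and the main result (Theorem 1). Section III presents the rings and the node-removal scheme, and Section IV treats node addition. Section V proves the converse (Theorem 2), applies it to random rings, and shows a limit on one-shot XOR schemes (Theorem 3). Section VI gives numerical comparisons, and Section VII concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $\langle n\rangle=\{0,\dots,n-1\}$. The symbol $\oplus$ denotes bitwise XOR. A *ring* is a directed cyclic order of the nodes. An *arc* is a run of consecutive nodes of a ring, specified by its first node and its length. Throughout,
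$$n=K-1,\qquad d=K-r,\qquad m=\min(r,d).$$

### A. Relationship to Earlier Work

Our transmissions have two layers. The outer layer uses both coding patterns of [1]: pairing data that moves in opposite directions, and adding packets at regularly spaced positions. Related alignment codes for symmetric index coding appear in [6].

The inner layer codes across rings, using lattice points on a sphere. This device is due to Behrend [7]. It underlies the graphs with large induced matchings in [8], and related geometry is used in [9]. Shanmugam, Tulino and Dimakis [10] used the graphs of [9] for coded caching with linear subpacketization. In that problem the placement is free and a server holds all the data. Here the holders of each segment must form an arc, the survivors must transmit, and the result must again be a union of cyclic databases.

Theorem 2 applies the acyclic-subgraph bound of index coding [12], [13] in the two directions around a ring, as is done for one ring in [1]. Theorem 3 adapts the regularity argument of Ruzsa and Szemerédi [8]. Shangguan, Zhang and Ge [11] proved an analogous impossibility result for coded caching.

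## II. Rebalancing Schemes for Databases on Several Rings

Let $2\le r\le K-1$. The nodes share a noiseless broadcast link.

**Definition 1.** A *$v$-ring database* consists of $v$ rings on $[K]$ and a partition of the file into $vK$ segments of $T$ bits each. For each ring and each of its $K$ arcs of length $r$, one segment is stored at exactly the nodes of that arc.

Every bit has $r$ copies, and every node stores a fraction $r/K$ of the file, whatever the value of $v$.

**Definition 2.** Suppose that node $f$ is removed. Deleting $f$ from a ring gives its *shortened ring*. A *rebalancing scheme* consists of the following.

1. For each ring, a partition of its $KT$ bits into $n$ equal target segments, one for each arc of length $r$ in the shortened ring.
2. For each survivor $k$, a fixed-length broadcast $X_k$ computed from the bits stored at $k$.
3. Decoders with which, for every value of the file, each survivor recovers the target segments of all arcs containing it, using its storage and the broadcasts.

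The *load* of the scheme is $L=\sum_k|X_k|/(vT)$.

The unit $vT$ is $1/K$ of the file, as in [1], and uncoded rebalancing has load $r$. Let $L_v^*(K,r)$ be the infimum, over $T$ and over all $v$-ring databases, of the least load for the worst choice of $f$.

**Theorem 1.** *For all $K,r,v$, we have $L_v^*(K,r)\ge m/(2v)$. There is an absolute constant $m_0$ such that, if*
$$m\ge m_0\quad\text{and}\quad 1\le v\le m\exp\left(-4\sqrt{\ln m\,\ln\ln m}\right),\tag{1}$$
*then*
$$\frac{m}{2v}\ \le\ L_v^*(K,r)\ \le\ \left(1+\frac{2}{\ln m}\right)\frac{m}{2v}.\tag{2}$$
*The upper bound is achieved using only XORs, for every $T$ divisible by $2(K-1)$.*

**Remark 1 (File size).** Take $T=2(K-1)$ and the largest $v$ allowed by (1). The load is then $O(\exp(4\sqrt{\ln m\ln\ln m}))$, and the file has $2vK(K-1)<K^3$ bits.

The following notation is used in all the proofs. Fix $f$ and a ring $j$. List the survivors as $u_1,\dots,u_n$ in the order of this ring, starting after $f$; we suppress the dependence on $j$. A segment is *damaged* if it was stored at $f$. The damaged segments of ring $j$ are $W_{j,1},\dots,W_{j,r}$, where
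$$\text{the survivors lacking }W_{j,i}\text{ are exactly }u_i,u_{i+1},\dots,u_{i+d-1}.\tag{3}$$

## III. Proof of Theorem 1: Rebalancing for Single Node Removal

### A. Intuition for the Scheme

We first reduce rebalancing to a delivery problem. Split $W_{j,i}$ into two equal halves, named after the nodes that will receive them:
$$A_j(u_i)\qquad\text{and}\qquad C_j(u_{i+d-1}).$$
All other $A_j(u)$ and $C_j(u)$ are defined to be zero strings of length $T/2$. By (3), the following holds in the original ring $j$.

> **(S)** Every survivor among the $r$ predecessors of $u$ knows $A_j(u)$. Every survivor among the $r$ successors of $u$ knows $C_j(u)$.

**Lemma 1.** *Let $2n$ divide $T$. If each survivor $u$ learns $A_j(u)$ and $C_j(u)$ for all $j$, then rebalancing can be completed with additional load $1$.*

*Proof.* Fix a ring $j$. In the shortened ring, the $d$ arcs $\{u_i,\dots,u_{i+r-1}\}$, $i\in[d]$, already carry the undamaged segments. The other arcs are
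$$R_i=\{u_{i+d},\dots,u_n,u_1,\dots,u_i\},\qquad i\in[r-1].$$
By (3), the only node of $R_i$ lacking $W_{j,i}$ is $u_i$, and the only one lacking $W_{j,i+1}$ is $u_{i+d}$. Hence all nodes of $R_i$ now know $A_j(u_i)$ and $C_j(u_{i+d})$. Assign these $T$ bits to $R_i$.

Only $C_j(u_d)$ and $A_j(u_r)$ remain unassigned. Broadcast them uncoded, cut them into $n$ equal pieces in total, and give one piece to each arc. Each arc then has $T+T/n=KT/n$ bits. Over all rings this costs $vT$ bits. ∎

A node may need a half from every ring, and we want to serve all $v$ rings with one transmission. Suppose that $k_1,\dots,k_v$ lie close together in every ring, and that $k_j$ is the last of them in ring $j$. By (S), the sum $\bigoplus_j A_j(k_j)$ serves all of these nodes.

To obtain many such groups, we identify nodes with lattice points and let each ring sort them in one direction. Each vertex of a convex polytope is last in a suitable direction, and this stays true when the polytope is translated. The translates are our groups.

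### B. Example

Let $v=2$. Suppose that a block of three nodes appears as $0,1,2$ in the first ring and as $2,1,0$ in the second. Consider
$$A_1(0),\qquad A_1(1)\oplus A_2(0),\qquad A_1(2)\oplus A_2(1),\qquad A_2(2).$$
Node $0$ precedes node $1$ in the first ring, so it knows $A_1(1)$. Node $1$ precedes node $0$ in the second ring, so it knows $A_2(0)$. Both therefore decode from the second packet. Nodes $1$ and $2$ use the third packet in the same way.

For a block of $b$ nodes, $b+1$ packets deliver $2b$ halves. A further factor of two comes from combining these packets with the $C$-packets of a distant block.

### C. The Rings and the Algorithm

A *frame* is a set $P=\{p_1,\dots,p_v\}\subseteq\langle q\rangle^D$, together with linear functions $\ell_1,\dots,\ell_v:\mathbb R^D\to\mathbb R$, such that
$$\ell_j(p_j)>\ell_j(p_i)\qquad\text{whenever }i\ne j.\tag{4}$$

**Lemma 2** (Behrend's argument [7])**.** *A frame exists if $q^{D-2}\ge Dv$.*

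*Proof.* The squared norm takes at most $Dq^2$ values on $\langle q\rangle^D$, so some $v$ distinct points have the same norm. Put $\ell_j(x)=p_j\cdot x$. Then $\ell_j(p_j)-\ell_j(p_i)=\frac12\|p_j-p_i\|^2>0$ for $i\neq j$. ∎

Fix a frame and a positive integer $a$, and set
$$\Omega=\langle a\rangle^D,\qquad b=a^D,\qquad \beta=(a+q-1)^D.$$
Each of the sets $\Omega+P$ and $\Omega-P$ has at most $\beta$ points.

**Definition 3.** Partition the nodes into nonempty *blocks* $B_0,\dots,B_{s-1}$, indexed modulo $s$. Give the nodes of each block distinct labels from $\Omega$. Ring $j$ visits the blocks in order, and lists each block by increasing value of $\ell_j$ on the labels, breaking ties lexicographically. We call the result a *block database*. Its number of *vacancies* is $h=sb-K$.

Taking $s=\lceil K/b\rceil$ gives $h<b$.

**Proposition 1.** *Let $r\ge 3b$ and let $2n$ divide $T$. For every removed node, a block database has a rebalancing scheme with*
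$$L\le 1+\frac{\beta}{b}\cdot\frac{m+3h+13b}{2v}.\tag{5}$$

We describe the scheme here and verify it in the next two subsections. Write $B_i[x]$ for the node of $B_i$ with label $x$. The two *digests* of $B_i$ are the vectors
$$\mathsf A_i=\Bigl(\bigoplus_{j=1}^v A_j(B_i[x+p_j])\Bigr)_{x\in\Omega-P},\qquad
\mathsf C_i=\Bigl(\bigoplus_{j=1}^v C_j(B_i[x-p_j])\Bigr)_{x\in\Omega+P}.$$
A term is zero if no node of $B_i$ has the indicated label. Pad each digest with zeros to $\beta$ entries, so that it has $\beta T/2$ bits.

Shift the block indices so that $f\in B_0$, and put
$$g=\lfloor r/b\rfloor-1,\qquad g'=\lceil (r+h)/b\rceil,\qquad z=\min(g-1,\ s-g+1).$$
Since $3b\le r<sb$, we have $2\le g\le s-2$.

**Algorithm 1 (Rebalancing for node removal).**

1. For $i\in\{0,1\}\cup\{g+1,\dots,g'\}$, a survivor in $B_{i-1}\cup B_{i-2}$ broadcasts $\mathsf A_i$.
2. For $i\in\{-g',\dots,1-g\}$, a survivor in $B_{i+1}\cup B_{i+2}$ broadcasts $\mathsf C_i$.
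3. Let $Y_i=\mathsf A_i\oplus\mathsf C_{i-g}$ for $2\le i\le g$. For each $c\in\langle z\rangle$, a node of $B_1$ broadcasts
$$Z_c=\bigoplus_{\substack{2\le i\le g\\ i\equiv c\ (\mathrm{mod}\ z)}}Y_i.$$
4. The survivors decode their halves and finish as in Lemma 1.

### D. Correctness of Algorithm 1

**Lemma 3.**

1. *A survivor $u\in B_i$ can recover every $A_j(u)$ from $\mathsf A_i$, and every $C_j(u)$ from $\mathsf C_i$.*
2. *For $1\le t\le g$, every survivor in $B_k$ knows all terms of $\mathsf A_{k+t}$ and of $\mathsf C_{k-t}$.*

*Proof.* Write $u=B_i[x+p_j]$, so that $A_j(u)$ occurs in entry $x$ of $\mathsf A_i$. For $j'\ne j$, inequality (4) gives
$$\ell_{j'}(x+p_j)<\ell_{j'}(x+p_{j'}).$$
If the node $B_i[x+p_{j'}]$ exists, then $u$ precedes it in ring $j'$ by fewer than $b$ steps. By (S), $u$ knows every other term of the entry. For $\mathsf C_i$, write $u=B_i[x-p_j]$. The inequality is reversed, so $u$ follows the other node, and (S) applies again.

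Part 2 follows from (S), because $g+1$ consecutive blocks contain at most $(g+1)b\le r$ nodes. ∎

Part 2 has the following consequence for $2\le i\le g$:
$$\text{if }(i-k)\bmod s\in[g-1],\text{ then the survivors in }B_k\text{ know all terms of }Y_i.\tag{6}$$

**Encoding.** Two distinct nonempty blocks contain a survivor. Since $g\ge2$, the senders in Steps 1 and 2 know their digests by Lemma 3. The sender in Step 3 knows every $Y_i$ by (6).

**Coverage.** The node receiving a half $A_j(u)$ of a damaged segment is among the $r$ successors of $f$ in ring $j$. Since $g'b-h\ge r$, it lies in $B_0\cup\dots\cup B_{g'}$. Thus only $\mathsf A_0,\dots,\mathsf A_{g'}$ are needed. Likewise, only $\mathsf C_{-g'},\dots,\mathsf C_0$ are needed. Each of these digests is sent in Step 1 or 2, or occurs in some $Y_i$.

**Decoding.** Fix $2\le i\le g$. We claim that the survivors in $B_i$ and $B_{i-g}$ know every other $Y_{i'}$ in the sum $Z_c$ containing $Y_i$.

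If such an $i'$ exists, put $t=|i'-i|$. Then $z\le t\le g-2$, which forces $z=s-g+1$. Hence
$$s-g+1\le t\le g-2.$$
For $k=i$, the residue of $i'-k$ modulo $s$ is $t$ or $s-t$. For $k=i-g$, it is $g-t$ or $g+t-s$. All four numbers lie in $[g-1]$, so (6) proves the claim.

Both blocks therefore obtain $Y_i$. By Lemma 3, part 2, block $B_i$ can cancel $\mathsf C_{i-g}$, and block $B_{i-g}$ can cancel $\mathsf A_i$. Every survivor now has the digests it needs, and recovers its halves by part 1.

### E. Communication Load of Algorithm 1

Steps 1–3 send $4+2(g'-g)+z$ vectors of $\beta T/2$ bits. From $g>r/b-2$ we obtain
$$g'-g<\frac hb+3,\qquad s-g+1<\frac{d+h}{b}+3.$$
Also $g-1<r/b$, so $z<(m+h)/b+3$. The number of vectors is therefore less than $(m+3h)/b+13$. Dividing their total length by $vT$ and adding the load of Step 4 gives (5). This proves Proposition 1. ∎

### F. Choice of Parameters

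Put $\lambda=\ln m$ and $\sigma=\sqrt{\lambda\ln\lambda}$. Choose
$$D=2+\left\lceil\sqrt{\lambda/\ln\lambda}\right\rceil,\qquad
q=\left\lceil (Dv)^{1/(D-2)}\right\rceil,\qquad a=qD\lceil\lambda\rceil.$$
Lemma 2 supplies a frame, and
$$\frac\beta b\le\left(1+\frac1{D\lambda}\right)^D\le e^{1/\lambda}.$$
Since $q\le2(Dv)^{1/(D-2)}$ and $\ln v\le\lambda$,
$$\ln\frac bv\le D\ln\bigl(2D\lceil\lambda\rceil\bigr)+\frac{D\ln D}{D-2}+\frac{2\lambda}{D-2}=\left(\frac72+o(1)\right)\sigma .$$
Here and below the error terms are uniform in $K$, $r$ and $v$ as $m\to\infty$.

Condition (1) says that $v\le me^{-4\sigma}$. Hence $b/m$ and $v/m$ are both $o(1/\lambda)$. In particular, $3b\le m\le r$ for large $m$. Taking $h<b$ in (5) gives
$$L\le\frac m{2v}\left[\frac{2v}m+e^{1/\lambda}\left(1+\frac{16b}m\right)\right]
\le\frac m{2v}\left(1+\frac{1+o(1)}{\lambda}\right).$$
This proves the upper bound in (2). The lower bound is Theorem 2 below.

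**Remark 2 (A discrepancy with [1]).** For $v=1$ and $r\ge3$, we may take $b=\beta=1$ and $h=0$. Then (5) gives $L\le(m+15)/2$. For $K=1000$ and $r=900$, this is $57.5$. Theorem 3 of [1] asserts a lower bound of $r(K-r)/(K-1)>90$ for these parameters, and so cannot hold as stated.

The step that fails is Lemma 5 of [1]. It asserts that two groups of $d$ nodes have demands, disjoint within each group, of total size at least $2rdT/n$. In our Lemma 1, the nodes of either group together need at most $(d/2+1)T$ distinct bits, because they share the uncoded pieces. None of our proofs uses the lower bounds of [1].

## IV. Node Addition and Repeated Rebalancing

Block databases are closed under both operations. A removal creates one vacancy, and a block that becomes empty is discarded. A new node takes a vacant label, or opens a new block if there is none. Its block and label determine where it is inserted in each ring.

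Algorithm 6 of [1] inserts a node into one cyclic database using $rKT/(K+1)$ transmitted bits, provided that $K+1$ divides $T$. Applying it to each ring gives load $rK/(K+1)$. This is optimal, since the new node starts empty and must store that much data.

Start with $h<b$. Under these rules, $h\le b-1+K_{\max}-K$ at all times, where $K_{\max}$ is the largest number of nodes so far. Thus (5) applies to each later removal without redesigning the rings, provided that the current segment size meets its divisibility condition.

## V. Lower Bounds on the Load for Node Removal

Call the bits of $W_{j,1},\dots,W_{j,m}$ the *marked bits* of ring $j$. There are $vmT$ marked bits in all. For $i\le m$, the interval in (3) contains $u_m$, since $m\le d$. This gives the following property.

> **(I)** If $u_t$ lacks a marked bit of ring $j$, then so does every $u_i$ with $i$ between $m$ and $t$, inclusive.

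### A. A Bound for Arbitrary Codes

We use the acyclic-subgraph bound [12], [13] in the following form.

**Lemma 4.** *Let $k_1,k_2,\dots$ be a sequence of survivors, with repetitions allowed, and let $G$ be a set of file bits. Suppose that each $w\in G$ is decoded by some $k_t$ and is initially stored at none of $k_1,\dots,k_t$. Then at least $|G|$ bits are transmitted.*

*Proof.* Set all bits outside $G$ to zero. Any bit of $G$ stored at $k_t$ is decoded by an earlier node in the sequence. From the broadcasts alone, we can therefore run the decoders of $k_1,k_2,\dots$ in turn. So the broadcasts determine all bits of $G$. ∎

Let $\Delta_f$ be the maximum, over survivors $u$, of the number of rings in which $u$ and $f$ share a segment. Then $1\le\Delta_f\le v$.

**Theorem 2.** *Every scheme for removing $f$ from a $v$-ring database has*
$$L\ge\frac{m}{2\Delta_f}\ge\frac m{2v}.$$
*This holds even if the target may be any placement with $r$ copies of each bit.*

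*Proof.* Each marked bit $w$ has lost a copy. Choose a survivor $u(w)$ that lacks $w$ initially and stores it in the target. For a survivor $u$, let $J(u)$ be the set of rings from which $u$ initially stores a marked bit. Then $|J(u)|\le\Delta_f$.

Choose a uniformly random ordering of the $v$ rings, and independently toss a fair coin. For each ring $j$, form a list $\Lambda_j$ as follows.

1. Write down the survivors $u$ with $j\notin J(u)$.
2. Append $u_m,u_{m+1},\dots,u_n$ on heads, or $u_m,u_{m-1},\dots,u_1$ on tails.
3. Delete every node $u$ for which $J(u)$ contains a ring later than $j$.

Concatenate the lists in the chosen order of the rings. Let $G$ consist of the marked bits $w$ for which $u(w)$ appears in the list of the ring containing $w$.

Take $w\in G$ from ring $j$, and consider the first occurrence of $u(w)$ in $\Lambda_j$. Nodes of earlier lists do not store $w$, by Step 3. Nodes written in Step 1 for ring $j$ do not store it, by definition. Nodes appended in Step 2 up to this occurrence do not store it, by (I). Hence Lemma 4 applies to $G$.

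Now fix any marked bit $w$ of ring $j$, and put $u=u(w)$. If $j\in J(u)$, then $u$ is appended with probability at least $1/2$. Independently, it survives Step 3 with probability $1/|J(u)|$. If $j\notin J(u)$, then $u$ is always written down, and survives with probability $1/(|J(u)|+1)$.

In both cases $\Pr(w\in G)\ge1/(2\Delta_f)$. Some outcome therefore has $|G|\ge vmT/(2\Delta_f)$, and Lemma 4 completes the proof. ∎

Together with Section III, this proves Theorem 1. It also shows that a large gain requires some node to be close to $f$ in many rings.

**Corollary 1.** *Fix $0<\varepsilon<1$ and let $2vr\le K^{1-\varepsilon}$. Choose the $v$ rings independently and uniformly. With probability tending to $1$ as $K\to\infty$, every scheme for every removed node has $L\ge\varepsilon r/4$.*

*Proof.* Two given nodes share a segment in one ring with probability at most $2(r-1)/(K-1)\le2r/K$. Put $t=\lfloor2/\varepsilon\rfloor+1$. The probability that some pair does so in at least $t$ rings is at most
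$$K^2(2vr/K)^t\le K^{2-\varepsilon t}\longrightarrow0.$$
Otherwise $\Delta_f\le2/\varepsilon$ for all $f$. Since $m=r$ here, Theorem 2 gives the claim. ∎

For example, let $r\sim K^{1/2}$ and $v\sim K^{1/4}$. Random rings need load $\Omega(K^{1/2})$, whereas the rings of Section III achieve $(\frac12+o(1))K^{1/4}$.

### B. A Limit on One-Shot XOR Schemes

A scheme in the sense of Definition 2 is *one-shot XOR* if it has two properties. Every transmitted bit is an XOR of file bits. Also, each new bit needed by a node occurs in a transmitted bit whose other terms that node initially stores. Algorithm 1 is of this kind. For such schemes, the range (1) cannot be extended to $v=\Theta(m)$.

**Theorem 3.** *For all $\delta,\Gamma>0$ there is a $K_0$ with the following property. If $K\ge K_0$, $m\ge\delta K$ and $v\le\Gamma K$, then every one-shot XOR scheme for removing a node from a $v$-ring database has $L>\Gamma$, whatever the value of $T$.*

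We use the bipartite form of Szemerédi's regularity lemma; see [14, Theorem 2.3]. A pair of vertex sets is *$\eta$-regular* if passing to subsets containing at least an $\eta$ fraction of each set changes the edge density by at most $\eta$. For each $\eta>0$ there is an $M$ such that the following holds. In any bipartite graph whose sides $U,\mathcal X$ have at least $M$ vertices each, both sides can be partitioned into at most $M$ parts so that
$$\sum_{(U',\mathcal X')\text{ not }\eta\text{-regular}}|U'||\mathcal X'|\le\eta|U||\mathcal X|.$$

*Proof of Theorem 3.* Suppose that $L\le\Gamma$. Let $U$ be the set of survivors and $\mathcal X$ the set of transmitted bits, and put $N=|\mathcal X|$. Then $N\le\Gamma vT\le\Gamma^2KT$. Theorem 2 gives $N\ge m/2$, so both sets are large when $K$ is large.

*Choosing receivers.* Let $w$ be a marked bit of ring $j$. In the shortened ring, the nodes initially lacking $w$ form an arc of length $d$, and its target holders form an arc of length $r$. These arcs meet, since $d+r>n$. Walk backwards from a common node until reaching the first node of one of the two arcs. Call this node $u(w)$; it lies in both arcs.

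In a given ring, a node starts at most one of the intervals (3) and exactly one target arc. It therefore equals $u(w)$ for at most $T+KT/n\le3T$ marked bits of that ring.

*The graph.* Let $x(w)$ be a transmitted bit from which $u(w)$ recovers $w$, and join $u(w)$ to $x(w)$. The bit $w$ is the only term of $x(w)$ unknown to $u(w)$. Distinct marked bits thus give distinct edges, and there are $vmT\ge\delta KvT$ edges. Every other neighbour of $x(w)$ recovers a different bit from it, and so initially stores $w$.

Divide the edges of ring $j$ into two *classes*, according to whether $u(w)$ lies in the list $u_m,u_{m+1},\dots,u_n$ or in the list $u_{m-1},u_{m-2},\dots,u_1$. There are $2v$ classes. By (I),
$$x(w)\text{ has no neighbour before }u(w)\text{ in the list of its class.}\tag{7}$$
In particular, the edges of one class have distinct endpoints in $\mathcal X$.

*Bad edges.* Apply the regularity lemma with $\eta=\delta/(4(\Gamma^2+\Gamma+3))$. Declare the following edges bad. If fewer nodes or edges are available than are specified, take all of them.

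1. Edges in pairs of parts that are not $\eta$-regular or have density at most $\eta$. There are at most $2\eta KN$ of these.
2. For each class and each part $U'$, the edges of the class at the first $\lceil\eta|U'|\rceil$ nodes of $U'$ in its list. There are at most $3T(\eta K+M)$ per class.
3. For each class and each part $\mathcal X'$, the last $\lceil\eta|\mathcal X'|\rceil$ edges of the class ending in $\mathcal X'$. Here edges are ordered by the position of their node in the list, with ties broken arbitrarily. There are at most $\eta N+M$ per class.

The number of bad edges is at most
$$vT\bigl(2\eta K(\Gamma^2+\Gamma+3)+8M\bigr)=vT\left(\frac{\delta K}2+8M\right).$$
For $K>16M/\delta$, some edge $(u,x)$ is not bad. Let it lie in the pair $(U',\mathcal X')$, and consider its class.

Rule 2 gives at least $\eta|U'|$ nodes of $U'$ that come strictly before $u$. Rule 3 gives at least $\eta|\mathcal X'|$ vertices of $\mathcal X'$ whose neighbours in this class are at or after $u$. By (7), the graph has no edge between these two sets. This is impossible, because the pair is $\eta$-regular and has density greater than $\eta$. ∎

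**Remark 3.** Bounded load is attainable with enough rings. Take all $(K-1)!$ rings, and let $2n(r-1)$ divide $T$. Lemma 1 leaves $(r-1)vT$ bits to deliver, apart from its uncoded broadcasts. For an $r$-set $R$ of survivors and $u\in R$, the amount wanted by $u$ and stored at $R\setminus\{u\}$ does not depend on $(R,u)$, by symmetry.

Now use the exchange of [2]. Cut each such string into $r-1$ parts, one per holder, and let each node of $R$ broadcast the XOR of its parts. This delivery has load $1$, so the total load is $2$.

## VI. Numerical Comparisons

The table takes $K=1800$, $r=900$ and $h=0$. The frames are a point, the ends of an interval, and the corners of a square. For these parameters the uncoded load is $900$, and the scheme of [1] has load about $562.6$.

| Rings $v$ | Frame | $b$ | $\beta$ | Lower bound $m/(2v)$ | Upper bound (5) |
|---|---|---|---|---|---|
| 1 | $\{0\}$ | 1 | 1 | 450 | 457.5 |
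| 2 | $\{0,1\}$ | 9 | 10 | 225 | 283.5 |
| 4 | $\{0,1\}^2$ | 25 | 36 | 112.5 | 221.5 |

Two rings already beat every possible scheme on one ring. The gaps in the table also show that the construction needs large $m$. We claim no improvement for small replication factors such as $r=3$.

## VII. Conclusion

For large $m$ and $v$ in the range (1), the optimal node-removal load of a database on $v$ rings is $(1+o(1))m/(2v)$. The rings that achieve it differ only inside short blocks, and node addition remains optimal. Three questions remain open.

- How many rings are needed for bounded load? When $m=\Theta(K)$, Theorem 3 shows that one-shot XOR schemes need superlinearly many.
- Can more general codes achieve load $O(1+m/v)$ for every $v$?
- What is the second-order term for fixed $v\ge2$? For two rings, taking $b$ near $\sqrt m$ in (5) gives $m/4\le L_2^*\le m/4+O(\sqrt m)$.
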